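# Prediction against an adversary with unknown limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction with $N$ experts when the adversary must draw the gains from a convex set of distributions that the forecaster does not know. We construct one forecaster whose regret, for every such set and every horizon, is within a factor $O((\log N)^{3/2})$ of one plus the peak minimax regret for that set. A lower bound matches this factor up to $\log\log N$, so the exponent $3/2$ is optimal. Both results rest on a quantitative form of the balance condition that the forecaster can impose on a limited adversary.

## 1. Introduction

In prediction with expert advice, a forecaster repeatedly chooses among $N$ experts and is compared with the best of them in hindsight; see Cesa-Bianchi and Lugosi (2006). An unrestricted adversary can force regret of order $\sqrt{T\log N}$ in $T$ rounds. Easier environments are modelled by requiring the conditional law of the gains to lie in a convex set $\mathcal A$ (Rakhlin et al., 2011). This covers i.i.d. gains, gains generated by a fixed loss function, and the adversary of Bayraktar, Ekren and Zhang (2021), who corrupts one expert per round. The minimax regret depends strongly on $\mathcal A$, and the forecaster rarely knows $\mathcal A$. We ask whether a single forecaster can be nearly minimax optimal for every $\mathcal A$.

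The closest work is that of Bilodeau et al. (2023) and Negrea et al. (2021), who introduced and studied this adaptation problem under the name *semi-adversarial*. They group the sets $\mathcal A$ by the number $N_0$ of experts that can be best in expectation and by the gap $\Delta_0$ to the others. They attain regret of order $\sqrt{T\log N_0}+(\log N)/\Delta_0$. This is optimal for the worst set in each group, but it can exceed the minimax regret of a given set by a power of $T$ (Example 11).

Gaillard et al. (2014) and Koolen et al. (2016) obtain fast rates when one fixed expert is best in expectation at every round. Van Erven et al. (2015) allow the best expert to depend on the distribution, but their online forecaster uses a substitution function built from $\mathcal A$. Blanchard and Kpotufe (2025) study which distributional constraints allow sublinear regret. To our knowledge, optimality for each individual $\mathcal A$ has remained open, even up to polylogarithmic factors.

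Our first contribution is a positive answer. We define the price $\rho_N$ of not knowing $\mathcal A$ in (1), and we give an explicit forecaster showing that $\rho_N=O((\log N)^{3/2})$. Its only input is $N$, and the factor does not depend on the horizon. The result follows from a regret bound for individual sequences.

Our second contribution is a nearly matching lower bound. For large $N$ and absolute constants $c,C>0$,
$$
c\,\frac{(\log N)^{3/2}}{\log\log N}\le \rho_N\le C(\log N)^{3/2}.
$$

Our third contribution is an exact rate under a Bernstein condition with constant $\kappa$ in which the best expert may change. The regret is $O(\kappa\log N)$ when $\mathcal A$ is known. When $\mathcal A$ is unknown, the best possible guarantee is $\Theta(\kappa(\log N)^{3/2})$.

The starting point is an idea of Bayraktar, Ekren and Zhang, which refines the balanced strategies of Gravin et al. (2016). A limited adversary must give the maximal expected gain to every expert that still matters, because any imbalance among them can be exploited at first order. The other experts need not be balanced. They use this to derive a limiting equation for a known $\mathcal A$. We use it to derive a property of the observed gains that can be exploited without knowing $\mathcal A$.

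Section 2 defines the game and $\rho_N$, and Section 3 develops the balance condition. Section 4 proves the upper and lower bounds. Section 5 treats special cases.

### 1.1 Notations

Throughout, $N\ge2$, logarithms are natural, $n=\lceil\log N\rceil$ and $[k]=\{1,\dots,k\}$. For a real sequence $f$ we write $\|f\|_{(s,u]}^2=\sum_{s<t\le u}f_t^2$. Constants have not been optimized.

## 2. Problem Formulation

At round $t$ the forecaster chooses a probability vector $\phi_t$ on $[N]$ as a function of the past gains. A vector $g_t\in[0,1]^N$ is then revealed, and the forecaster receives $\phi_t\cdot g_t$. Set
$$
S_t^j=\sum_{s\le t}g_s^j,\qquad M_t=\max_jS_t^j,\qquad \Delta_t^j=M_t-S_t^j,\qquad R_t=M_t-\sum_{s\le t}\phi_s\cdot g_s .
$$
Thus $R_t$ is the regret, and $R_t-R_{t-1}\le1$. The *leader* $L_t$ is the smallest $j$ with $\Delta_t^j=0$.

Let $\mathcal A$ be a nonempty convex set of Borel probability measures on $[0,1]^N$. An *$\mathcal A$-adversary* is a process $(g_t)$, adapted to a filtration $(\mathcal F_t)$, such that the conditional law $\alpha_t$ of $g_t$ given $\mathcal F_{t-1}$ always lies in $\mathcal A$. The minimax regret for known $\mathcal A$, and its peak up to time $T$, are
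$$
v_t(\mathcal A)=\inf_{\phi}\ \sup_{\mathcal A\text{-adversaries}}\mathbb E[R_t],\qquad V_T(\mathcal A)=\max_{1\le t\le T}v_t(\mathcal A).
$$
Both are nonnegative, since the adversary may play i.i.d. gains. The *price of adaptation* is
$$
\rho_N=\inf_\phi\ \sup_{T,\,\mathcal A}\ \sup_{\mathcal A\text{-adversaries}}\frac{\mathbb E[R_T]}{1+V_T(\mathcal A)}. \tag{1}
$$

**Remark 1.** If the adversary may pass, meaning that $\mathcal A$ contains the point mass at $0$, then $V_T=v_T$. In general the maximum over $t$ is needed for the question to be meaningful. For two experts with independent Bernoulli gains of means $\frac12\pm T^{-1/4}$, we have $v_T\to0$, while learning which expert is better costs order $T^{1/4}$.

## 3. A balance condition describing the value

We begin with the intuition. If some $\alpha\in\mathcal A$ keeps two experts nearly tied at the top while their gains fluctuate differently, then playing $\alpha$ produces large regret. So when $V_T(\mathcal A)$ is small, experts that are nearly balanced with the best one must have nearly the same gains. The next definition makes this quantitative. It is a Bernstein condition (Bartlett and Mendelson, 2006) with a slack term.

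**Definition 2.** A number $\kappa\ge1$ is *admissible* for $(\mathcal A,T)$ if for every $\alpha\in\mathcal A$ there is an expert $i$, which may depend on $\alpha$, such that
$$
\mathbb E^\alpha[(g^j-g^i)^2]\le\kappa\,\mathbb E^\alpha[g^i-g^j]+\frac{\kappa^2}{T}\qquad\text{for all }j. \tag{2}
$$
We denote by $\kappa_T(\mathcal A)$ the infimum of the admissible numbers.

**Proposition 3.** *We have $\kappa_T(\mathcal A)\le256\,(1+V_T(\mathcal A))$. Conversely, suppose that the experts fall into $N'$ classes such that, under every $\alpha\in\mathcal A$, experts in the same class have almost surely equal gains. Then $V_T(\mathcal A)\le\kappa_T(\mathcal A)(1+\log N')$.*

See Appendix A for the proof. Its second half is the stochastic mixability argument of van Erven et al. (2015).

By convexity, (2) applies to the average of $\alpha_1,\dots,\alpha_t$ for every $t$. It should therefore be visible in every prefix of the observed gains. For an arbitrary sequence of gains, let $\widehat K_T$ be the smallest $K\ge1$ such that
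$$
\|g^j-g^{L_t}\|_{(0,t]}^2\le K\Delta_t^j+K^2n\qquad\text{for all }t\le T,\ j\in[N]. \tag{3}
$$
Here $g^{L_t}$ is the whole gain sequence of the expert who leads at time $t$. In statistical learning, the diameter of the set of near-optimizers plays a similar role (Koltchinskii, 2006).

**Lemma 4.** *Every $\mathcal A$-adversary satisfies $\mathbb E[\widehat K_T]\le15\,\kappa_T(\mathcal A)$.*

This is also proved in Appendix A.

Condition (3) does not give an expert who stays near the lead. It does say that a later leader whose past differs greatly from that of an earlier leader must have been far behind. Such a comeback is an imbalance, and switching experts gains from it at first order. Our forecaster uses these gains to pay for its second-order losses.

## 4. Main results

We first construct and analyze the forecaster, and then show that its guarantee cannot be improved.

### 4.1 Upper bound on the growth of regret

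Let $\Lambda=2^{16}$, and let $m=2^h$ be the power of two with $16n\le m<32n$. The forecaster works in *epochs*. An epoch has a scale $K\ge1$ and parameters
$$
r=\Lambda K\sqrt n,\qquad \eta_k=\frac{2^{-k/2}}{\Lambda K}\quad(0\le k\le h).
$$
We describe an epoch that starts after round $t_0$. The leaders $L_t$ and the deficits $\Delta^j_t$ always refer to the entire history from round 1.

**Blocks.** The epoch consists of $m$ consecutive blocks $(t_{i-1},t_i]$. Every expert starts the epoch with weight $1$. After round $t$, let $b_t\in[0,1]$ be a median of $g_t^1,\dots,g_t^N$ under the current weights. Block $i$ ends at the first $t>t_{i-1}$ for which
$$
\|g^{L_t}-b\|_{(t_{i-1},t]}>r,
$$
and we call this time $t_i$. Expert $j$ is *far* in block $i$ if $\|g^j-g^{L_{t_i}}\|_{(t_{i-1},t_i]}>r/2$. At the end of the block, the weights of the far experts are halved. The epoch is *complete* at time $t_m$.

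**Itineraries.** At level $k\in\{0,\dots,h\}$, divide the blocks into $2^{h-k}$ groups of $2^k$ consecutive blocks. An *itinerary* $I$ of level $k$ assigns an expert to each group. We write $g_t^I$ for the gain of the expert it prescribes at round $t$. This expert is known before the round. Set
$$
\eta_I=\eta_k,\qquad \pi_I=\frac{N^{-2^{h-k}}}{h+1},\qquad W_t(I)=\pi_I\prod_{t_0<s\le t}\bigl(1+\eta_I(g_s^I-b_s)\bigr).
$$
Summing over the itineraries of all levels gives $\sum_I\pi_I=1$.

**Prediction.** Let $\lambda_t$ be the unique real solution of $\sum_IW_t(I)e^{-\eta_I\lambda_t}=1$. At round $t$, give itinerary $I$ the probability
$$
q_t(I)=W_{t-1}(I)e^{-\eta_I\lambda_{t-1}},
$$
and let $\phi_t$ be the induced distribution on experts.

**Choice of the scale.** Start with $K=1$ and run epochs one after another. As soon as $R_t$ has increased by more than $51\Lambda Kn^{3/2}$ since the current scale was adopted, double $K$ and start a new epoch.

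Several ingredients are borrowed. The halving step is weighted majority (Littlestone and Warmuth, 1994), and its purpose resembles the offline-to-online conversion of Foster et al. (2024). Itineraries are the switching experts of Herbster and Warmuth (1998). The product update is Prod (Cesa-Bianchi et al., 2007), centered at a baseline as in Even-Dar et al. (2008), with several learning rates as in Chen et al. (2021). Epochs that end with nonpositive regret appear in portfolio selection (Luo et al., 2018; Zimmert et al., 2022). The new step is Proposition 7, which derives such epochs from (3) alone.

**Lemma 5.** *For every round $\tau$ of an epoch and every itinerary $I$ of level $k$,*
$$
\sum_{t_0<t\le\tau}(g_t^I-\phi_t\cdot g_t)\le\eta_k\|g^I-b\|_{(t_0,\tau]}^2+\frac{2^{h-k}\log N+\log(h+1)}{\eta_k}+\frac1{\eta_h}.
$$

*Proof.* Define
$$
\Psi_t=\min_{\lambda\in\mathbb R}\Bigl\{\lambda+\sum_I\frac{W_t(I)e^{-\eta_I\lambda}}{\eta_I}\Bigr\}.
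$$
The minimum is attained at $\lambda_t$. Evaluating at $\lambda_{t-1}$ instead gives
$$
\Psi_t\le\Psi_{t-1}+\sum_Iq_t(I)(g_t^I-b_t)=\Psi_{t-1}+\phi_t\cdot g_t-b_t .
$$
Taking $\lambda=0$ shows that $\Psi_{t_0}\le1/\eta_h$. Since $W_\tau(I)e^{-\eta_k\lambda_\tau}\le1$, we also have $\Psi_\tau\ge\lambda_\tau\ge\eta_k^{-1}\log W_\tau(I)$. The claim follows from $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. ∎

**Lemma 6.** *Consider an epoch with $K\ge\widehat K_T$.*

*(i) If $t\le T$ lies in block $i$, then $\|g^{L_t}-b\|_{(t_{i-1},t]}\le2r$.*

*(ii) If the epoch is complete, then every expert is far in at least $m/16$ blocks.*

*Proof.* (i) Either $t-1=t_{i-1}$, or the block did not end at $t-1$. In both cases $\|g^{L_{t-1}}-b\|_{(t_{i-1},t]}\le r+1$. Since $\Delta_t^{L_{t-1}}\le1$, condition (3) gives
$$
\|g^{L_{t-1}}-g^{L_t}\|_{(0,t]}\le\sqrt{K+K^2n}\le r-1.
$$
Now apply the triangle inequality.

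(ii) Fix a block. Let $w$ be its weight vector, normalized to sum to one, and let $L$ be the leader at its end. We claim that the far experts have weight more than $1/4$.

Suppose not. Since $b_t$ is a median, the experts $j$ with $|g_t^j-g_t^L|\ge|b_t-g_t^L|$ have weight at least $1/2$. Those among them that are not far have weight at least $1/4$. Therefore
$$
\tfrac14(b_t-g_t^L)^2\le\sum_{j\text{ not far}}w^j(g_t^j-g_t^L)^2 .
$$
Summing over the block gives $\|b-g^L\|^2\le r^2$ on the block. This contradicts the stopping rule and proves the claim.

Each block thus multiplies the total weight by at most $7/8$. An expert that is far in $f$ blocks satisfies $2^{-f}\le Ne^{-m/8}\le e^{-m/16}$, so $f\ge m/16$. ∎

**Proposition 7.** *Let $\tau\le T$ be a round of an epoch with $K\ge\widehat K_T$. Then*
$$
R_\tau-R_{t_0}\le51\Lambda Kn^{3/2}.
$$
*If the epoch is complete at time $\tau$, then $R_\tau-R_{t_0}\le0$.*

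*Proof.* Replace every $t_i$ that has not been reached by time $\tau$ with $\tau$, so that later blocks are empty. Norms without a subscript are taken over $(t_0,\tau]$. Put $U_k=Knm2^{-k/2}$.

*Step 1: Comebacks.* Let $I_k$ be the level-$k$ itinerary that assigns $L_u$ to the group covering the rounds $(s,u]$. On this group it gains
$$
S_u^{L_u}-S_s^{L_u}=M_u-M_s+\Delta_s^{L_u}.
$$
Summing over the groups,
$$
\sum_{t_0<t\le\tau}g_t^{I_k}=M_\tau-M_{t_0}+C_k,\qquad\text{where}\quad C_k=\sum_{\text{level-}k\text{ groups }(s,u]}\Delta_s^{L_u}\ge0. \tag{4}
$$

For $k<h$, let $d_k=\|g^{I_k}-g^{I_{k+1}}\|$. A group of level $k+1$ consists of two groups $(a,s]$ and $(s,u]$ of level $k$. The two itineraries agree on $(s,u]$. On $(a,s]$ they follow $L_s$ and $L_u$, and (3) at time $s$ gives
$$
\|g^{L_s}-g^{L_u}\|^2_{(a,s]}\le K\Delta_s^{L_u}+K^2n.
$$
Consequently
$$
d_k^2\le KC_k+K^2nm2^{-k}\le K(C_k+U_k). \tag{5}
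$$

*Step 2: Choice of the level.* Let $\varepsilon_k=2^{-k/4}/64$, so that $\sum_{k\ge0}\varepsilon_k<1/8$. From now on, let $k$ be the smallest index below $h$ with $d_k>\varepsilon_kr\sqrt m$, and let $k=h$ if there is none.

Lemma 6(i) gives $\|g^{I_0}-b\|\le2r\sqrt m$. By the minimality of $k$,
$$
\|g^{I_k}-g^{I_0}\|<\tfrac18r\sqrt m,\qquad\text{and hence}\qquad\|g^{I_k}-b\|^2\le5r^2m. \tag{6}
$$
If the epoch is complete at $\tau$, then Lemma 6(ii), applied to $L_\tau$, gives
$$
\|g^{I_h}-g^{I_0}\|^2\ge\frac m{16}\cdot\frac{r^2}4 .
$$
By (6), this forces $k<h$.

*Step 3: The cost of following $I_k$.* We apply Lemma 5 to $I_k$. By (6) and the definition of $\eta_k$,
$$
\eta_k\|g^{I_k}-b\|^2\le5\Lambda U_k,\qquad \frac{2^{h-k}\log N}{\eta_k}\le\Lambda U_k .
$$
Since $h+1<6+\log_2n\le e^{2n}$, the remaining terms are at most $3n/\eta_h=3\Lambda U_h\le3\Lambda U_k$. Together with (4), this gives
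$$
R_\tau-R_{t_0}\le9\Lambda U_k-C_k. \tag{7}
$$

If $k<h$, then $d_k^2>\varepsilon_k^2r^2m=16\Lambda KU_k$. By (5) we get $C_k\ge(16\Lambda-1)U_k$, so the right side of (7) is negative. This case includes every complete epoch.

If $k=h$, the right side of (7) is at most $9\Lambda Kn\sqrt m\le51\Lambda Kn^{3/2}$. ∎

**Theorem 8.** *For every sequence of gains and every $T$, the forecaster above satisfies*
$$
R_T\le2^{24}\,n^{3/2}\,\widehat K_T .
$$
*Consequently, for every convex $\mathcal A$, every $\mathcal A$-adversary and every $T$,*
$$
\mathbb E[R_T]\le2^{28}\,n^{3/2}\,\kappa_T(\mathcal A)\le2^{36}\,n^{3/2}\,\bigl(1+V_T(\mathcal A)\bigr).
$$
*In particular, $\rho_N=O((\log N)^{3/2})$.*

*Proof.* Let $K^*<2\widehat K_T$ be the smallest power of two that is at least $\widehat K_T$. At scale $K^*$, Proposition 7 shows that complete epochs do not increase the regret, and that the current epoch increases it by at most $51\Lambda K^*n^{3/2}$. So the scale does not exceed $K^*$ up to time $T$.

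By the doubling rule, the rounds played at any scale $K$ increase the regret by at most $51\Lambda Kn^{3/2}+1$. Summing over $K=1,2,4,\dots,K^*$ gives
$$
R_T\le104\Lambda K^*n^{3/2}\le2^{24}n^{3/2}\widehat K_T.
$$
The other statements follow from Lemma 4 and Proposition 3. ∎

**Remark 9.** The itineraries need not be enumerated. For each level and each expert, store the sum of $W_t(I)$ over the itineraries that currently prescribe this expert. When a new group starts, replace the $N$ sums of that level by their average. If the gains of the current block are stored, each round takes $O(Nh)$ amortized operations and one monotone scalar equation.

### 4.2 Lower bound on the growth of regret

The next theorem applies even to forecasters that know $T$ and $\kappa$.

**Theorem 10.** *Let $N\ge e^{72}$ and $p=\lfloor(\log N)/6\rfloor$. There are a horizon $T$, a number $\kappa\ge1$ and finitely many convex sets $\mathcal A_\omega$ with the following properties.*

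*(i) For every $\omega$, the number $\kappa$ is admissible for $(\mathcal A_\omega,T)$, and $V_T(\mathcal A_\omega)\le\kappa(1+9\log p)$.*

*(ii) For every forecaster there are an $\omega$ and an $\mathcal A_\omega$-adversary with $\mathbb E[R_T]\ge\kappa p^{3/2}/750$.*

*In particular, $\rho_N\ge p^{3/2}/(7500\log p)$.*

The game will have $p$ phases, each hiding one sign worth order $\kappa\sqrt p$. Experts that bet on opposite signs differ too much to be tied at the top. We therefore place a temporary leader above them, identified by a word that the forecaster cannot decode in time. The same words are reused in every phase, which keeps $\log N$ of order $p$.

*Proof. Step 1: Construction.* Note that $p\ge12$. Let $P=p^2$ and $J=\lfloor p/\log p\rfloor$, and fix an integer $\ell\ge P^{2p}\log p$. Each of the $p$ phases has $J$ stages of $\ell$ rounds. Put
$$
T=pJ\ell,\qquad\gamma=\sqrt{\frac{\log p}{\ell}},\qquad\beta=\frac1{3\sqrt{J\ell}},\qquad\kappa=\frac{11}\gamma .
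$$
Since $p/2\le J\log p\le p$, we have
$$
\gamma P^p\le1,\qquad\gamma^2T\le P,\qquad\beta\le\gamma\le3\sqrt p\,\beta. \tag{8}
$$

An expert is a pair $(x,z)$. Here $z\in[p^4]^J$, and $x$ is a sequence of length between $1$ and $p$. The last entry of $x$ lies in $\{j/P:j\in\mathbb Z,\ |j|<P\}$, and its other entries are $\pm1$. There are at most $2^p\cdot2P\cdot p^{4J}\le e^{6p}\le N$ experts. We add duplicates to obtain exactly $N$.

The hidden parameter $\omega$ consists of signs $\sigma_1,\dots,\sigma_p$ and words $\zeta_1,\dots,\zeta_p\in[p^4]^J$. Given $\omega$, the *exit phase* of $(x,z)$ is the first $c$ with $x_c\ne\sigma_c$. It exists because the last entry of $x$ is not a sign. Let
$$
u=1-\sigma_cx_c\in\{1/P,2/P,\dots,2\}.
$$

We define a law $\alpha_{i,l}$ for stage $l$ of phase $i$. Draw independent random signs $\epsilon$ and $(\xi_a)_{a\in[p^4]}$ with
$$
\mathbb E[\epsilon]=\beta\sigma_i,\qquad\mathbb E[\xi_a]=\gamma\mathbf 1\{a=\zeta_{i,l}\}.
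$$
Expert $(x,z)$ gains $\frac12+\frac y4$, where
$$
y=\begin{cases}x_i\epsilon+(1-x_i^2)\,\xi_{z_l}\mathbf 1\{z_{l'}=\zeta_{i,l'}\text{ for all }l'<l\},& i\le c,\\[2pt]-\gamma P^{i-c}u,& i>c.\end{cases}
$$
By (8) we have $|y|\le2$, so the gains lie in $[0,1]$. Let $\mathcal A_\omega$ be the convex hull of the laws $\alpha_{i,l}$.

*Step 2: The number $\kappa$ is admissible.* Fix a mixture of the laws $\alpha_{i,l}$. Let $a_i$ be the total weight of phase $i$, and let $B_c=\sum_{i>c}a_iP^{i-c}$.

In phase $i$, put $\tilde y=y-\sigma_i\epsilon$. This does not change differences between experts. We have $\tilde y=0$ before the exit phase. In the exit phase, $1-x_c^2=u(2-u)$ and $|\tilde y|\le3u$. Let $a'$ be the total weight of the stages $l$ of phase $c$ for which $(z_1,\dots,z_l)\ne(\zeta_{c,1},\dots,\zeta_{c,l})$. Then
$$
\frac{\mathbb E[\tilde y]}\gamma=(a_c-a')u(2-u)-\frac\beta\gamma a_cu-B_cu-\frac\beta\gamma\sum_{i>c}a_i. \tag{9}
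$$

Let $k$ be the first phase with $B_k<4a_k$. It exists because the last phase of positive weight has this property. Then $\sum_{i>k}a_i\le B_k/P\le4/P$. Let $v$ maximize
$$
f(u)=a_ku(2-u)-\frac\beta\gamma a_ku-B_ku
$$
over $[0,2]$. On this interval,
$$
f(0)=0,\qquad|f'|\le7,\qquad f(v)-f(u)\ge a_k(u-v)^2 .
$$
Choose $u_*\in\{1/P,\dots,2-1/P\}$ with $|u_*-v|\le1/P$. Our reference expert has $x=(\sigma_1,\dots,\sigma_{k-1},\sigma_k(1-u_*))$ and $z=\zeta_k$. By (9), its variable $\tilde y_*$ satisfies $\mathbb E[\tilde y_*]/\gamma\ge f(v)-11/P$.

For an arbitrary expert, set
$$
Q=\mathbb E[(\tilde y-\tilde y_*)^2],\qquad G=\frac{\mathbb E[\tilde y_*-\tilde y]}\gamma+\frac{20}P\ \ge\ f(v)-\frac{\mathbb E[\tilde y]}\gamma+\frac9P .
$$
We claim that $Q\le44G$. Since $|\tilde y-\tilde y_*|\le4$, the phases after $k$ contribute at most $64/P$ to $Q$. There are three cases.

- **Case $c>k$.** Here $\mathbb E[\tilde y]/\gamma\le a_c\le4/P$, so $G\ge a_kv^2+5/P$. Since $\tilde y=0$ in the phases up to $k$,
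$$
Q\le9a_ku_*^2+\frac{64}P\le18a_kv^2+\frac{82}P\le18G .
$$

- **Case $c=k$.** By (9), $G\ge a_k(u-v)^2+a'u(2-u)+9/P$. In phase $k$ we have $|\tilde y-\tilde y_*|\le3|u-u_*|$, except that an extra term $2u(2-u)$ is needed in the stages counted by $a'$. Since $u(2-u)\le1$,
$$
Q\le18a_k(u-u_*)^2+8a'u(2-u)+\frac{64}P\le36a_k(u-v)^2+8a'u(2-u)+\frac{100}P\le36G .
$$

- **Case $c<k$.** Here $B_c\ge4a_c$, so (9) gives $\mathbb E[\tilde y]/\gamma\le-B_cu/2$ and $G\ge B_cu/2$. In the phases up to $c$ we have $\tilde y_*=0$. Using $1/P\le u\le2$,
$$
Q\le9a_cu^2+16\sum_{i>c}a_i\le\frac92B_cu+\frac{16B_c}P\le41G .
$$

This proves the claim. Let $g$ and $g_*$ be the gains of the two experts. By (8),
$$
\mathbb E[(g-g_*)^2]=\frac Q{16}\le\frac{11}4G=\kappa\,\mathbb E[g_*-g]+\frac{55}P\le\kappa\,\mathbb E[g_*-g]+\frac{\kappa^2}T .
$$
So $\kappa$ is admissible.

*Step 3: The value for known $\omega$.* Given $\omega$ and the random signs, an expert's gain is determined by $c$, by $u$, and by the position and value of the first letter in which $z$ differs from $\zeta_c$, if there is one. There are thus at most $p\cdot2P\cdot(Jp^4+1)\le p^9$ classes of experts. Proposition 3 now gives (i).

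*Step 4: The regret for unknown $\omega$.* Draw $\omega$ uniformly. Play the stages in order, with $\ell$ independent draws from each law $\alpha_{i,l}$. Fix a round of stage $(i,l)$, and let $(x,z)$ be an expert sampled from $\phi_t$. Its variable $y$ satisfies
$$
\mathbb E[y]\le\beta\,\mathbb E[\sigma_i\bar x]+\gamma\,\mathbb P(z_l=\zeta_{i,l}), \tag{10}
$$
where $\bar x=x_i$ if $c\ge i$, and $\bar x=0$ otherwise.

The gains observed so far are functions of the random signs drawn so far, of $\sigma_1,\dots,\sigma_{i-1}$, and of the letters of $\zeta$ belonging to earlier stages. Whether a given expert has $c\ge i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Hence the only information about $\sigma_i$ comes from the earlier signs $\epsilon$ of this phase. Likewise, the only information about $\zeta_{i,l}$ comes from the earlier signs $\xi$ of this stage.

In each of the next two estimates we condition on the other coordinates of $\omega$ and on the other past signs. We write $\mathbb E_0$ for the expectation under which the informative signs are unbiased.

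Let $\mathcal L_\pm$ be the likelihood ratios corresponding to $\sigma_i=\pm1$. Then
$$
\mathbb E[\sigma_i\bar x]\le\tfrac12\mathbb E_0|\mathcal L_+-\mathcal L_-|\le\bigl((1+\beta^2)^{J\ell}-1\bigr)^{1/2}\le(e^{1/9}-1)^{1/2}<\tfrac12 .
$$
Let $\mathcal L_a$ be the likelihood ratio corresponding to $\zeta_{i,l}=a$, so that $\mathbb E_0[\mathcal L_a^2]\le(1+\gamma^2)^\ell\le p$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(z_l=\zeta_{i,l})=p^{-4}\sum_a\mathbb E_0\bigl[\mathcal L_a\mathbf 1\{z_l=a\}\bigr]\le p^{-4}\Bigl(\sum_a\mathbb E_0[\mathcal L_a^2]\Bigr)^{1/2}\le p^{-3/2}.
$$
By (8), the right side of (10) is at most $\beta/2+3\beta/p\le3\beta/4$.

On the other hand, the expert with $x=(\sigma_1,\dots,\sigma_{p-1},0)$ and $z=\zeta_p$ has $\mathbb E[y]\ge\beta$ in every round. Averaged over $\omega$, the regret therefore satisfies
$$
\mathbb E[R_T]\ge\frac{\beta T}{16}=\frac{p\sqrt{J\log p}}{48\gamma}\ge\frac{\kappa p^{3/2}}{750}.
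$$
Some $\omega$ attains this bound, which proves (ii). The bound on $\rho_N$ follows because $1+V_T(\mathcal A_\omega)\le10\kappa\log p$. ∎

## 5. Explicit bounds in some special cases

The forecaster of Section 4.1 is used without modification in every case below. The first example shows how far the bound in terms of $N_0$ can be from the minimax regret.

**Example 11.** Let $\theta_j=(j-\frac12)/N$, and let $\mathcal A$ consist of the laws of $g^j=1-(\theta_j-Y)^2$, where $Y$ is any random variable in $[0,1]$. Each expert is the unique best one under some law. So $N_0=N$, and the semi-adversarial bound is of order $\sqrt{T\log N}$.

Let $\theta_i$ be a grid point nearest to $\mu=\mathbb E[Y]$. Then $\mathbb E[g^i-g^j]=(\theta_j-\mu)^2-(\theta_i-\mu)^2$, and
$$
(g^j-g^i)^2\le4(\theta_j-\theta_i)^2\le8\,\mathbb E[g^i-g^j]+\frac4{N^2}.
$$
Thus $\kappa=8+2\sqrt T/N$ is admissible. For $N=\lceil\sqrt T\rceil$, Theorem 8 gives regret $O((\log T)^{3/2})$.

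We next consider the central condition of van Erven et al. (2015). The bound below needs neither a substitution function nor the parameters of the condition.

**Proposition 12.** *Let $\eta\in(0,1]$ and $\varepsilon\in[0,1]$. Suppose that for every $\alpha\in\mathcal A$ there is an expert $i$ such that $\mathbb E^\alpha[e^{\eta(g^j-g^i)}]\le e^{\eta\varepsilon}$ for all $j$. Then every $\mathcal A$-adversary satisfies*
$$
\mathbb E[R_T]\le2^{28}n^{3/2}\Bigl(\frac3\eta+2T\varepsilon\Bigr).
$$

*Proof.* Let $Y=g^j-g^i$. We have $e^x\ge1+x+x^2/3$ for $x\ge-1$, and $e^{\eta\varepsilon}\le1+2\eta\varepsilon$. Hence
$$
0\le\mathbb E[Y^2]\le\frac3\eta\bigl(2\varepsilon-\mathbb E[Y]\bigr).
$$
It follows that $\kappa=3/\eta+2T\varepsilon$ is admissible, and Theorem 8 applies. ∎

**Example 13.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\eta\in(0,1]$. Let $\mathcal G$ be a class of continuous functions $f:\mathcal X\to[0,1]$ such that $e^{\eta f}$ is concave. Take the experts to be points $x_1,\dots,x_N$ forming a $1/T$-net for the pseudometric $\sup_{f\in\mathcal G}|f(x)-f(x')|$. Let $\mathcal A$ consist of the laws of $(f(x_j))_j$ for finitely supported random $f\in\mathcal G$.

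Suppose that $x_*$ maximizes $\mathbb E[f(x)]$. For $x\in\mathcal X$ and $s\in[0,1]$, concavity gives
$$
0\ge\eta\,\mathbb E\bigl[f((1-s)x_*+sx)-f(x_*)\bigr]\ge\mathbb E\log\bigl(1-s+se^{\eta(f(x)-f(x_*))}\bigr).
$$
Differentiating at $s=0$ yields $\mathbb E[e^{\eta(f(x)-f(x_*))}]\le1$. So Proposition 12 applies with $\varepsilon=1/T$.

The regret is therefore $O(\eta^{-1}(\log N)^{3/2})$ on every sequence from $\mathcal G$. The forecaster sees only the $N$ gains. It is not told $\eta$, the locations of the experts, or that any convex structure is present.

## 6. Conclusion

We have compared a forecaster who knows the limits of the adversary with one who does not. The comparison is governed by the balance condition (2).

(i) *Known limits:* $1+V_T(\mathcal A)$ lies between constant multiples of $\kappa_T(\mathcal A)$ and $\kappa_T(\mathcal A)\log N$; see Proposition 3.

(ii) *Unknown limits:* one forecaster has regret $O(\kappa_T(\mathcal A)(\log N)^{3/2})$ for all $\mathcal A$ and $T$. No forecaster improves this uniform guarantee by more than a constant factor; see Theorems 8 and 10.

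(iii) *Price of adaptation:* $\rho_N=(\log N)^{3/2+o(1)}$.

A factor $\log\log N$ remains between our two bounds on $\rho_N$. The lower bound uses horizons of size $N^{\Theta(\log\log N)}$ or more, and we do not know whether the price is smaller for shorter horizons.

## Appendix A.

**Proof of Proposition 3.** We first show that $\kappa=256(1+V_T(\mathcal A))$ is admissible. Fix $\alpha\in\mathcal A$, an expert $i$ of maximal mean, and any expert $j$. Let $Y=g^j-g^i$ and $\delta=-\mathbb E^\alpha[Y]\in[0,1]$. Against i.i.d. draws from $\alpha$, any forecaster gains at most $t\,\mathbb E^\alpha[g^i]$ in expectation over $t$ rounds. Hence
$$
V_T(\mathcal A)\ge\mathbb E\bigl[(Y_1+\dots+Y_t)^+\bigr]\qquad\text{for all }t\le T. \tag{11}
$$

Suppose that $\mathbb E[Y^2]>\kappa\delta+\kappa^2/T$. The variance $s^2$ of $Y$ then satisfies $s^2\ge\mathbb E[Y^2]-\delta\ge\mathbb E[Y^2]/2$. Let $x=\kappa/32\ge8$ and $t=\lceil x^2/s^2\rceil$. Since $x^2/s^2<T/512$, we have $t\le T$. Moreover,
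$$
x^2\le ts^2\le2x^2,\qquad t\delta\le\frac{2ts^2}\kappa\le\frac x8 .
$$
The centered sum $Z=Y_1+\dots+Y_t+t\delta$ satisfies $\mathbb E[Z^4]\le3(ts^2)^2+4ts^2\le4(ts^2)^2$. By Hölder's inequality,
$$
\mathbb E|Z|\ge\frac{(\mathbb E[Z^2])^{3/2}}{(\mathbb E[Z^4])^{1/2}}\ge\frac x2 .
$$
The right side of (11) is thus at least $x/4-x/8=1+V_T(\mathcal A)$, a contradiction. So (2) holds.

For the converse, let $\kappa$ be admissible and keep one expert from each class. At round $t$, let $w$ be the probability vector on these representatives with $w^j\propto\exp(S_{t-1}^j/\kappa)$. Define
$$
F(\phi,\alpha)=\mathbb E^\alpha\Bigl[\kappa\log\sum_jw^je^{g^j/\kappa}-\phi\cdot g\Bigr].
$$
Given $\alpha$, take $i$ as in (2). Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E^\alpha[e^{(g^j-g^i)/\kappa}]\le1+1/T$ for every $j$. By Jensen's inequality, $F(\phi,\alpha)\le\kappa/T$ when $\phi$ is the point mass at $i$.

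The function $F$ is affine in each argument, and it depends on $\alpha$ through a point of a bounded convex subset of $\mathbb R^{N+1}$. By the minimax theorem, some $\phi$ satisfies $F(\phi,\alpha)\le\kappa/T$ for all $\alpha\in\mathcal A$. Let the forecaster play the one of least Euclidean norm.

Over $t\le T$ rounds, the logarithmic terms telescope to
$$
\kappa\log\Bigl(\frac1{N'}\sum_je^{S_t^j/\kappa}\Bigr)\ge M_t-\kappa\log N' .
$$
Therefore $\mathbb E[R_t]\le\kappa\log N'+\kappa$. ∎

**Proof of Lemma 4.** Let $\kappa$ be admissible and $\lambda=1/(2\kappa)$. For an ordered pair $(i,j)$, let $Y_s=g_s^j-g_s^i$ and
$$
\mu_t=\sum_{s\le t}\mathbb E[Y_s\mid\mathcal F_{s-1}],\qquad\bar Q_t=\sum_{s\le t}\mathbb E[Y_s^2\mid\mathcal F_{s-1}],\qquad Q_t=\sum_{s\le t}Y_s^2 .
$$
We have $e^x\le1+x+x^2$ on $[-1,1]$ and $e^x\le1+2x$ on $[0,1]$. Therefore
$$
\exp\bigl(\lambda(S_t^j-S_t^i-\mu_t)-\lambda^2\bar Q_t\bigr)\qquad\text{and}\qquad\exp(Q_t-2\bar Q_t)
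$$
are supermartingales starting at $1$. Let $Z\ge0$ be the maximum of their logarithms over all pairs and all $0\le t\le T$. Ville's inequality gives $\mathbb P(Z>z)\le2N^2e^{-z}$, so
$$
\mathbb E[Z]\le1+\log(2N^2)\le4n.
$$

Fix a realization and a time $1\le t\le T$. By convexity, $(\alpha_1+\dots+\alpha_t)/t\in\mathcal A$. Let $i$ be the expert provided by (2) for this law. Since $S_t^i-S_t^j\le\Delta_t^j$, every pair $(i,j)$ satisfies
$$
\bar Q_t\le-\kappa\mu_t+\kappa^2\le\kappa\Delta_t^j+\tfrac12\bar Q_t+2\kappa^2Z+\kappa^2 .
$$
It follows that
$$
\|g^j-g^i\|_{(0,t]}^2=Q_t\le2\bar Q_t+Z\le4\kappa\Delta_t^j+\kappa^2(9Z+4).
$$
Applying this to both $j$ and $L_t$, we obtain
$$
\|g^j-g^{L_t}\|_{(0,t]}^2\le8\kappa\Delta_t^j+\kappa^2(36Z+16).
$$
Hence $\widehat K_T^2\le\kappa^2\bigl(64+(36Z+16)/n\bigr)$, and $\mathbb E[\widehat K_T]\le\sqrt{224}\,\kappa\le15\kappa$. ∎

## References

- P. L. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 2006.
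- E. Bayraktar, I. Ekren and X. Zhang. Prediction against a limited adversary. *JMLR*, 2021.
- B. Bilodeau, J. Negrea and D. M. Roy. Relaxing the i.i.d. assumption: adaptively minimax optimal regret via root-entropic regularization. *Annals of Statistics*, 2023. arXiv:2007.06552.
- M. Blanchard and S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. *COLT*, 2021.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
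- D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.
- P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- N. Gravin, Y. Peres and B. Sivan. Towards optimal algorithms for prediction with expert advice. *SODA*, 2016.
- M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 2006.
- W. M. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS*, 2016. arXiv:1605.06439.
- N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- H. Luo, C.-Y. Wei and K. Zheng. Efficient online portfolio with logarithmic regret. *NeurIPS*, 2018.
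- J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona and D. M. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021. arXiv:2110.14804.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. *NeurIPS*, 2011.
- J. Zimmert, N. Agarwal and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. *COLT*, 2022. arXiv:2202.02765.
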